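# Sharp Limits on the Uniform Improvement of Zhang's Entropy Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far Zhang's entropy estimator can be improved in mean squared error without becoming worse at any distribution. If the alphabet is finite with no known bound on its size, the estimator is admissible at every sample size $n$. If the size $K\ge2$ is known and fixed, the largest fraction of the error that can be removed at all distributions simultaneously is $(8+o(1))/(n\ln n\ln K)$ as $n\to\infty$. For such $K$, the continuous gain profiles attainable at order $1/(n^2\ln n)$ are characterized by one integral inequality.

*AMS Subject Classifications.* Primary 62C15, 62F12; secondary 62G20, 94A17. *Keywords and phrases.* Entropy estimation, admissibility, higher-order efficiency, escort distributions.

## 1 Introduction.

Let $p=\{p_k\}$ be a distribution carried by finitely many letters, labelled by positive integers, and write

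$$H=-\sum_kp_k\ln p_k,\qquad \sigma^2=\sum_kp_k\ln^2p_k-H^2 .$$

Let $y=\{y_k\}$ be the letter counts in an *iid* sample of size $n$, and let $\hat p_k=y_k/n$. Zhang (2012) introduced an estimator $\hat H_z$ of the entropy $H$ with

$$E\hat H_z=\sum_kp_k\sum_{v=1}^{n-1}\frac{(1-p_k)^v}{v},\tag{1}$$

so that its bias decays exponentially. Schürmann (2015) showed that it equals an earlier estimator based on the digamma function $\psi$:

$$\hat H_z=\sum_{k:\,y_k>0}\hat p_k\,[\psi(n)-\psi(y_k)].\tag{2}$$

For non-uniform $p$, Zhang (2013) proved that $\sqrt n(\hat H_z-H)$ has the limit law $N(0,\sigma^2)$, and that $\hat H_z$ is asymptotically efficient whether or not the alphabet size is known. Chen et al. (2018) and Mesner (2025) give extensions to infinite alphabets.

These results concern the leading term $\sigma^2/n$ of the mean squared error. The minimax theorems of Jiao et al. (2015) and Wu and Yang (2016) concern the worst case, up to a constant factor. Schürmann (2015) found numerically that an estimator of Grassberger (2003) has smaller error than $\hat H_z$ for several distributions. None of this decides whether $\hat H_z$ can be improved at all distributions at once, or by how much. This paper answers both questions, and the answers do depend on whether the alphabet size is known.

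An estimator $T$ is any real function of the sample. Its risk and its gain over $\hat H_z$ are

$$R(T,p)=E_p(T-H)^2,\qquad G(T,p)=R(\hat H_z,p)-R(T,p).$$

**Theorem 1.** *Let $n\ge1$. If $G(T,p)\ge0$ for every finitely supported distribution $p$ on the positive integers, then $T=\hat H_z$ on every sample.*

Let $\mathcal P_K$ be the set of distributions on $\{1,\dots,K\}$ with all $p_k>0$.

**Theorem 2.** *Let $K\ge2$ be fixed. As $n\to\infty$,*

$$\inf_T\ \sup_{p\in\mathcal P_K}\frac{R(T,p)}{R(\hat H_z,p)}=1-\frac{8+o(1)}{n\,\ln n\,\ln K}.$$

One more observation reduces $\sigma^2/n$ by a fraction of about $1/n$. In this sense, knowing $K$ is worth $8/(\ln n\ln K)$ observations. The constant is approached by explicit estimators that shrink $\hat H_z$ toward zero, by an amount governed by the difference between the two largest counts.

The gain need not be spread in proportion to the risk. For $\beta>0$, let $p^{(\beta)}$ be the escort distribution $p_k^{(\beta)}=p_k^\beta/\sum_jp_j^\beta$.

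**Theorem 3.** *Let $K\ge2$ be fixed, and let $g\ge0$ be a continuous function on the non-uniform members of $\mathcal P_K$. The following are equivalent.*

1. *There are estimators $T_n$ with $G(T_n,\cdot)\ge0$ on $\mathcal P_K$ for all $n$, such that $\liminf_n n^2\ln n\;G(T_n,p)\ge g(p)$ for every non-uniform $p\in\mathcal P_K$.*
2. *For every non-uniform $p\in\mathcal P_K$,*
$$\int_0^\infty g\big(p^{(\beta)}\big)\,\frac{d\beta}{\beta}\le8 .$$

The closest general theory is that of second-order minimaxity and admissibility, due to Levit (1980) and Ghosh and Sinha (1981). It concerns gains of order $n^{-2}$, and the gains found here vanish on that scale. The logarithm comes from the degeneracy of the normal law at the uniform distribution, noted in Remark 2 of Zhang (2013).

Several tools are borrowed. Theorem 1 adapts the stepwise Bayes argument, as in Meeden, Ghosh and Vardeman (1985), and uses the Dirichlet posterior mean of entropy from Wolpert and Wolf (1995). The bound on the gain follows the method of Blyth (1951) and Brown (1971). The construction is guided by a differential inequality of the kind used by Hodges and Lehmann (1951).

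## 2 Proofs

*Proof of Theorem 1.* Use induction on the number $j$ of distinct letters in the sample. At a point mass $\hat H_z$ has zero risk, which settles $j=1$.

Let $2\le j\le n$. Fix a set $S$ of $j$ letters and a distribution $p$ on $S$, and put $t=(j-1)/n$. Form $p_m$ by mixing $p$ with the uniform distribution on $m$ other letters, giving the latter the weight $\epsilon_m=t/\ln m$. Then $\epsilon_m\to0$, $H(p_m)\to H(p)+t$, and

$$R(T,p_m)\ge(1-\epsilon_m)^nE_p[T-H(p_m)]^2 .$$

Since $0\le\hat H_z\le1+\ln n$, letting $m\to\infty$ in $G(T,p_m)\ge0$ gives

$$E_p[T-H(p)-t]^2\le E_p[\hat H_z-H(p)-t]^2 .$$

By the induction hypothesis, samples that omit a letter of $S$ contribute equally to the two sides. Cancel them, and integrate over $p$ against the density $\prod_{k\in S}p_k^{-1}$. Each remaining sample $x$ receives a finite positive weight $w(x)$, and its posterior is Dirichlet with parameters $y_k$, $k\in S$. By $\psi(v+1)=\psi(v)+1/v$, the posterior mean of $H(p)+t$ is

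$$\sum_{k\in S}\hat p_k[\psi(n+1)-\psi(y_k+1)]+\frac{j-1}{n}=\hat H_z .$$

The integrated inequality is therefore $\sum_xw(x)[T(x)-\hat H_z(x)]^2\le0$, which completes the induction. □

From here on $K$ is fixed, and $\bar{\mathcal P}_K$ is the closed simplex. The letter $C$ denotes constants independent of $n$, and $\|\cdot\|_i$ is the $L^i$ norm of a random variable. Put

$$L=-\sum_k\hat p_k\ln p_k,\qquad N_1=2n(L-H),\qquad N_2=2n(\hat H_z-L),$$

$$N=N_1+N_2,\qquad B=-EN,\qquad\rho=nR(\hat H_z,p).$$

Also write $\lambda_k=np_k$, $\pi_k=(1-p_k)^n$ and $V(v,\lambda)=v\ln(v/\lambda)-v+\lambda\ge0$. By (2),

$$N_2=2\sum_k[c_n(y_k)-V(y_k,\lambda_k)],\tag{3}$$

where $c_n(0)=0$ and $c_n(v)=v[\psi(n)-\psi(v)-\ln(n/v)]\in[0,1]$ for $1\le v\le n$. Letters with $p_k=0$ are omitted from such sums.

**Lemma 1.** *The following hold uniformly in $n$ and $p\in\bar{\mathcal P}_K$.*

1. *Each moment of $V(y_k,\lambda_k)$ and of $N_2$ is bounded.*
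2. *$|\sqrt\rho-\sigma|\le Cn^{-1/2}$ and $\|N\|_4\le C\sqrt n\,(\sigma+n^{-1/4})$.*
3. *$0\le B\le2\sum_k\lambda_k\pi_k[2+\ln(1+1/\lambda_k)]$.*

*Proof.* The quantity $V(y_k,\lambda_k)$ is at most $n$ times the binary Kullback–Leibler divergence of $\hat p_k$ from $p_k$. By Chernoff's bound it exceeds $t$ with probability at most $2e^{-t}$. With (3), this gives Part 1.

The variable $N_1/2$ is a sum of $n$ centered *iid* terms with variance $\sigma^2$ and bounded fourth moment. Since $\rho=EN^2/(4n)$, Part 2 follows.

By (1), $B=2\sum_k\lambda_k\pi_k\sum_{i\ge0}(1-p_k)^i/(n+i)$. The inner sum is at most $1/n+\int_0^\infty e^{-\lambda_kt}(1+t)^{-1}dt$. Splitting the integral at $1/\lambda_k$ gives Part 3. □

The next two lemmas bound the gain from above. For integers $v\ge1$ and real $x$, let

$$a_v(x)=v[x-\psi(v)]+v-e^x,\qquad a_0(x)=-e^x .$$

Since $0<v[\ln v-\psi(v)]<1$ for $v\ge1$, we have $|a_v(x)|\le1+V(v,e^x)$ for all $v\ge0$.

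**Lemma 2.** *For each integer $v\ge0$ there is a function $\tau_v$ such that $\tau_v(x)\exp(vx-e^x)$ is bounded and has derivative $a_v(x)\exp(vx-e^x)$. With an absolute constant $C$,*

$$|\tau_v(x)|\le C\,\frac{1+V(v,e^x)}{\sqrt{1+v}} .$$

*Proof.* Take $\tau_0=1$. For $v\ge1$ write $U(x)=V(v,e^x)$. This function is convex, $U'=e^x-v$, and $e^{-U}$ is proportional to the density of the logarithm of a Gamma$(v)$ variable. Under that density $a_v$ has mean zero and $U$ has mean less than one. Define

$$\tau_v(x)=e^{U(x)}\int_{-\infty}^xa_ve^{-U}=-e^{U(x)}\int_x^\infty a_ve^{-U}.$$

If $|e^x-v|\ge\sqrt v/2$, use the integral whose range avoids $\ln v$. On that range $|U'|\ge\sqrt v/2$, and changing the variable to $U$ gives $|\tau_v(x)|\le2[2+U(x)]/\sqrt v$.

Otherwise $U(x)\le(e^x-v)^2/e^x\le1/2$. Then Stirling's formula gives

$$|\tau_v(x)|\le e^{1/2}\int(1+U)e^{-U}\le2e^{1/2}\,\Gamma(v)e^vv^{-v}\le C/\sqrt v.\qquad\square$$

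Parametrize $\mathcal P_K$ by $p_k(\eta)=e^{\eta_k}/\sum_je^{\eta_j}$, where $\eta$ ranges over $\mathbb L=\{\eta\in\mathbb R^K:\sum_k\eta_k=0\}$. Let $d=K-1$. Use polar coordinates $\eta=r\omega$, with $d\eta=r^{d-1}dr\,d\omega$; for $d=1$ the unit sphere consists of two points. Since $p(\eta)^{(\beta)}=p(\beta\eta)$, escort curves are rays.

**Lemma 3.** *Suppose $G(T_n,\cdot)\ge0$ on $\mathcal P_K$ for all $n$. For every $\epsilon>0$ and every smooth function $w$ on the unit sphere of $\mathbb L$,*

$$\limsup_n\ n^2\ln n\int\!\!\int_\epsilon^\infty G(T_n,p(r\omega))\,\frac{dr}{r}\,w^2(\omega)\,d\omega\le8\int w^2\,d\omega .$$

*Proof.* By the Rao–Blackwell theorem we may assume that $D=n(T_n-\hat H_z)$ is a function of $y$. Risks are continuous on $\bar{\mathcal P}_K$, and that of $\hat H_z$ vanishes at the vertices. Hence $D=0$ whenever only one letter is observed. Also

$$n^2G=-E[D^2+DN_1+DN_2].\tag{4}$$

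Let $r_n=n^{-1/2}\ln n$. Let $\chi$ be $0$ to the left of $\ln r_n$, $1$ to the right of $\ln\epsilon$, and linear in between. Put

$$u(\eta)=r^{-d/2}\chi(\ln r)w(\omega),\qquad u_1(\eta)=r^{-d/2}\chi'(\ln r)w(\omega).$$

We integrate (4) against $u^2d\eta$.

Fix $y$ with two observed letters $i\ne j$, and let $P=P_\eta(y)$ be its probability. Since $P$ is proportional to $e^{-nL}$,

$$P(1+L)\le C_n\sqrt{p_ip_j}\le C_ne^{-|\eta_i-\eta_j|/2},$$

where $C_n$ may depend on $n$. Moreover $u^2+|u\nabla u|\le C_n(1+r)^{-d}$, and this function has bounded integrals over the hyperplanes on which $\eta_i-\eta_j$ is constant. These bounds make the integrals below absolutely convergent.

First consider $N_1$. Differentiating $P$ gives $N_1P=-2r\,\partial_rP$. On almost every ray $p(r\omega)$ tends to a vertex, so $P\to0$. Integration by parts in $r$ yields

$$\int N_1Pu^2\,d\eta=4\int Puu_1\,d\eta .\tag{5}$$

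For $N_2$, introduce an independent Gamma$(n)$ variable $\Lambda$, and set $x_k=\ln(\Lambda p_k)$. From $E\Lambda=n$ and $E\ln\Lambda=\psi(n)$ we obtain the first of the identities

$$N_2=2E_\Lambda\sum_ka_{y_k}(x_k),\qquad\sum_kV(y_k,e^{x_k})=\sum_kV(y_k,\lambda_k)+V(n,\Lambda).\tag{6}$$

The second is direct, and the sum on its right is at most $nL$.

In the coordinates $x\in\mathbb R^K$, the product of $P\,d\eta$ and the law of $\Lambda$ is a constant multiple of $\prod_k\exp(y_kx_k-e^{x_k})\,dx$. The vector $\eta$ is the orthogonal projection of $x$ on $\mathbb L$. Thus $u$ is a Lipschitz function of $x$ that tends to zero along every coordinate line. Integration by parts in each $x_k$, using Lemma 2, gives

$$\int N_2Pu^2\,d\eta=-4\int Pu\,E_\Lambda[u_2]\,d\eta,\qquad u_2=\sum_k\tau_{y_k}(x_k)\,\partial_ku .\tag{7}$$

Multiply (5) and (7) by $D(y)$, sum over $y$, and complete the square in (4):

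$$n^2\int Gu^2d\eta=-\int E\big[D^2u^2+4Du(u_1-u_2)\big]d\eta\le4\int E(u_1-u_2)^2d\eta .\tag{8}$$

The main term is

$$\int u_1^2\,d\eta=\frac{\int w^2d\omega}{\ln(\epsilon/r_n)}=\frac{2+o(1)}{\ln n}\int w^2d\omega .$$

It remains to show that $u_2$ is negligible. Chernoff's bound gives $V(n,\Lambda)$ bounded moments. By (6) and Lemma 1, so has each $V(y_k,e^{x_k})$. Also $E(1+y_k)^{-2}\le\min\{1,2\lambda_k^{-2}\}$ and $p_k\ge e^{-2r}/K$. Lemma 2 and the Cauchy–Schwarz inequality now give

$$E\tau_{y_k}^2(x_k)\le C\min\{1,e^{2r}/n\}.$$

Since $|\nabla u|\le Cr^{-d/2-1}1_{[r>r_n]}$,

$$\int Eu_2^2\,d\eta\le C\int_{r_n}^\infty r^{-3}\min\{1,e^{2r}/n\}\,dr=O(\ln^{-2}n),$$

as is seen by splitting the range at $1$ and $\frac14\ln n$. Apply the triangle inequality in (8). The lemma follows because $G\ge0$ and $\chi(\ln r)=1$ for $r\ge\epsilon$. □

The next two lemmas construct estimators that attain this bound. For $x\in\mathbb R^K$, let $\gamma(x)$ be the largest coordinate minus the second largest. With a constant $A>0$ to be chosen, define

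$$M=\sqrt{\ln n},\qquad\phi(t)=\ln(1+t^2)+\frac{At^2}{1+t^2},$$

$$\Phi(x)=\phi\!\left(\frac{\min\{\gamma(x),n/2\}}{\sqrt n}\right),\qquad f(x)=\frac1{M+\Phi(x)} .$$

Write $f=f(y)$, $f_0=f(np)$, $\xi=(y-np)/\sqrt n$ and $\Delta=\Phi(y)-\Phi(np)$. The functions $\phi'(t)$, $t\phi'(t)$ and $\phi''(t)$ are bounded, as is each moment of $\xi$. In particular $|\Delta|\le C|\xi|$, and

$$\frac{1-o(1)}{\ln n}\le f_0\le\frac1M,\qquad\Big|\frac f{f_0}-1\Big|\le\frac{C|\xi|}M,\qquad f-f_0=-f_0f\Delta .\tag{9}$$

Let $\dot p_k=p_k(\ln p_k+H)$, the derivative of $p_k^{(\beta)}$ at $\beta=1$. In Lemmas 4 and 5, $p$ varies with $n$ and converges to a limit $p^*$, on which constants may depend.

**Lemma 4.** *For every $a<4$ there is an $A$ with the following property. Let $p\to p^*$ in $\bar{\mathcal P}_K$, where $p^*$ is not a vertex. Then $Q_n=\mathrm{Cov}(f,N)/f_0^2$ is bounded. If $p^*$ is uniform on its support, then $\liminf Q_n\ge a$.*

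*Proof.* By (9) and Lemma 1,

$$\mathrm{Cov}(f,N_2)/f_0^2=-\mathrm{Cov}(\Delta,N_2)+o(1)=O(1).\tag{10}$$

Let $y'$ be the counts in a sample of size $n-1$, let $\xi'=(y'-np)/\sqrt n$, and let $e_k$ be the $k$th unit vector. We have $N_1=-2\sum_ky_k(\ln p_k+H)$, $E[y_kf(y)]=np_kEf(y'+e_k)$ and $\sum_k\dot p_k=0$. Therefore

$$\mathrm{Cov}(f,N_1)=-2n\sum_k\dot p_k\,E[f(y'+e_k)-f(y')].\tag{11}$$

Each difference in (11) is at most $Cf(y')^2/\sqrt n$ in absolute value.

Let $S$ be the support of $p^*$. Let $I$ and $J$ index the largest and second largest coordinates of $y'$. Let $\mathcal E$ be the event that $I,J\in S$ and no other coordinate equals $y'_J$. Hoeffding's inequality, and the Berry–Esseen theorem applied to $y'_j-y'_k$ with $j\in S$, give $P(\mathcal E^c)=O(n^{-1/2})$. Hoeffding's inequality also gives $|\xi'|\le CM$, and hence $f(y')\le Cf_0$, outside an event of probability $O(n^{-2})$. So $\mathcal E^c$ contributes $O(f_0^2|\dot p|)$ to (11).

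On $\mathcal E$, adding $e_I$ raises $\gamma(y')$ by one, adding $e_J$ lowers it by one, and adding any other $e_k$ leaves it unchanged. With $t'=\gamma(y')/\sqrt n$, Taylor's formula gives

$$\frac{\mathrm{Cov}(f,N_1)}{f_0^2}=2E\left[\frac{f(y')^2}{f_0^2}\,\phi'(t')\sqrt n\,(\dot p_I-\dot p_J)\,;\ \mathcal E,\ t'<\frac{\sqrt n}2\right]+O(|\dot p|).\tag{12}$$

The truncation at $n/2$ is covered by the error term, because $\phi'(t')/\sqrt n=O(1/n)$ there.

For $i,j\in S$, the mean value theorem gives $\dot p_i-\dot p_j=(1+H+\ln z)(p_i-p_j)$, with $z$ between $p_i$ and $p_j$. The first factor is bounded. Also $\sqrt n(p_I-p_J)=t'+O(|\xi'|)$. The integrand in (12) is therefore bounded by a fixed polynomial in $|\xi'|$. This proves that $Q_n$ is bounded, and it supplies the uniform integrability needed below.

Now let $p^*$ be uniform on $S$, and let $s=|S|\ge2$. Then $\dot p\to0$ and $1+H+\ln z\to1$. Passing to a subsequence, assume that

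$$\sqrt n\,(p_k-\max_jp_j)\to\theta_k\in[-\infty,0],\qquad k\in S.$$

If only one $\theta_k$ is finite, then $t'\to\infty$, $t'/\sqrt n\to0$ and $\Delta\to0$ in probability. Since $t\phi'(t)\to2$ as $t\to\infty$, (10) and (12) give $Q_n\to4$.

Suppose at least two of the $\theta_k$ are finite. The vector $(\xi_k)_{k\in S}$ converges in law to a centered normal vector $\zeta$ on the zero-sum subspace of $\mathbb R^S$, with covariance $1/s$ times the identity on that subspace. The same limit holds conditionally on $(y_k)_{k\notin S}$, because the sum of those counts has variance $o(n)$. The terms of (3) with $k\notin S$ are thus asymptotically independent of $\Delta$. The terms with $k\in S$ add up to a constant minus $s\sum_{k\in S}\xi_k^2$, up to $o_P(1)$.

Let $\Gamma=\gamma(\theta+\zeta)$, and let $I,J$ now index the two largest coordinates of $\theta+\zeta$. By Gaussian integration by parts, (10) tends to

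$$\mathrm{Cov}(\phi(\Gamma),s|\zeta|^2)=E[\phi'(\Gamma)(\zeta_I-\zeta_J)].$$

The expression (12) tends to $2E[\phi'(\Gamma)(\theta_I-\theta_J)]$. Hence

$$Q_n\to E\big[\phi'(\Gamma)(\Gamma+\theta_I-\theta_J)\big].\tag{13}$$

We claim that $E[h(\Gamma)(\theta_I-\theta_J)]\ge0$ for every bounded $h\ge0$. Adding a common independent normal shift makes the finite coordinates of $\theta+\zeta$ independent with equal variances, and it does not change $\Gamma$, $I$ or $J$. Exchanging coordinates $i$ and $j$ maps $\{I=i,J=j\}$ onto $\{I=j,J=i\}$ and preserves $\Gamma$. If $\theta_i\ge\theta_j$, the density at a point of the first set is at least the density at its image. The claim follows.

Consequently both summands of $\phi$ contribute nonnegatively to (13). Both $\Gamma$ and $\theta_I-\theta_J$ are within $4|\zeta|$ of $\gamma(\theta)$. So the contribution of $\ln(1+t^2)$ tends to $4$ as $\gamma(\theta)\to\infty$, uniformly in $\theta$. It exceeds $a$ when $\gamma(\theta)>t_0$, for some $t_0$ independent of $A$.

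The other contribution is at least $A\,E[2\Gamma^2(1+\Gamma^2)^{-2}]$. This expectation is positive and continuous on the compact set

$$\{\theta\in[-\infty,0]^S:\ \max_k\theta_k=0,\ \gamma(\theta)\le t_0\}.$$

There are finitely many sets $S$, so one sufficiently large $A$ makes (13) at least $a$ in all cases. □

For a function $\Psi$ on $\bar{\mathcal P}_K$, write $\mathcal D\Psi(p)=-\nabla\Psi(p)\cdot\dot p$. Let $\hat K$ be the number of distinct letters observed.

**Lemma 5.** *Let $b>0$. Let $\Psi\ge0$ be twice continuously differentiable on $\bar{\mathcal P}_K$, vanish near the vertices, and satisfy $\mathcal D\Psi\ge0$. Suppose $b\ln K+\max\Psi<a<4$, choose $A$ by Lemma 4, and set*

$$T_n=\hat H_z-\frac Zn,\qquad Z=f(y)\left[\Big(b+\frac{\hat K}M\Big)\hat H_z+\Psi(\hat p)\right].\tag{14}$$

*Then there are numbers $\epsilon_n\to0$ such that*

$$n^2\ln n\;G(T_n,p)\ge(2-\epsilon_n)\,[\,b\rho+\mathcal D\Psi(p)\,]\qquad\text{for all }p\in\mathcal P_K .$$

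*Proof.* By compactness and (9), it suffices to prove

$$n^2G\ge(2-o(1))f_0\,[\,b\rho+\mathcal D\Psi(p)\,]\tag{15}$$

along any subsequence of sample sizes on which $p\to p^*\in\bar{\mathcal P}_K$. We may pass to further subsequences.

We have $n^2G=E[ZN]-EZ^2$. Put

$$W=2bn(\hat H_z-H)^2+[\Psi(\hat p)-\Psi(p)]N .$$

Since $\hat H_zN=HN+2n(\hat H_z-H)^2$, dropping a nonnegative term gives

$$E[ZN]\ge E[fW]+[bH+\Psi(p)]\,E[fN]+\frac HM\,E[\hat KfN].\tag{16}$$

To treat the last term, let $E_{(k)}$, $H_{(k)}$ and $N_{(k)}$ refer to the distribution obtained from $p$ by deleting letter $k$ and renormalizing. Conditioning on $y_k=0$ shows that, for any function $h$ of $y$,

$$E[\hat KhN]=\sum_k\Big\{E[hN]-\pi_kE_{(k)}[hN_{(k)}]+2n\pi_k(H-H_{(k)})E_{(k)}h\Big\}.\tag{17}$$

The grouping rule for entropy gives

$$H-H_{(k)}\ge p_k\ln\frac1{Kp_k}.\tag{18}$$

*Case 1: $p^*$ is not a vertex.* Taylor's formula, Lemma 1 and $E[(\hat p-p)N_1]=-2\dot p$ give

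$$EW=2b\rho+2\mathcal D\Psi(p)+O(n^{-1/2}),\qquad\|W\|_2\le C(\sigma+n^{-1/4}).$$

By (9), $\|f-f_0\|_2\le Cf_0^2$. Therefore, for large $n$,

$$E[fW]\ge2f_0[b\rho+\mathcal D\Psi(p)]-f_0^2[C\sigma+o(1)],\qquad E[fN]\ge f_0^2Q_n-2f_0B.\tag{19}$$

Apply (17) with $h=f$. If $p_k>n^{-2/3}$, then $\pi_k\le\exp(-n^{1/3})$, and the terms containing $\pi_k$ are negligible. If $p_k\le n^{-2/3}$, the distribution with letter $k$ deleted also tends to $p^*$, and its value of $f_0$ is $(1+o(1))f_0$. Lemma 4 and $E_{(k)}N_{(k)}\le0$ then give $E_{(k)}[fN_{(k)}]\le Cf_0^2$. Using (18), we obtain

$$E[\hat KfN]\ge f_0M^2\sum_k\lambda_k\pi_k-Cf_0B-Cf_0^2 .\tag{20}$$

In Part 3 of Lemma 1, separate the letters with $\lambda_k<e^{-\sqrt M}$ from the others. This yields

$$B\le C\sqrt M\sum_k\lambda_k\pi_k+o(1/\ln n).$$

Since $H\to H(p^*)>0$, the first term of (20), multiplied by $H/M$, absorbs all the terms containing $B$, up to $o(f_0^2)$.

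Let $F=bH(p^*)+\Psi(p^*)$, so that $0<F<a$. The bracket in (14) is bounded and tends to $F$ in probability, so $EZ^2=f_0^2[F^2+o(1)]$. Combining this with (16), (19) and (20),

$$n^2G\ge2f_0[b\rho+\mathcal D\Psi(p)]+f_0^2\,[F(Q_n-F)-C\sigma-o(1)].$$

If $\sigma(p^*)=0$, then $p^*$ is uniform on its support, and the last bracket is eventually positive by Lemma 4. If $\sigma(p^*)>0$, then $\rho$ is bounded away from zero, and the last term is $O(f_0^2)=o(f_0\rho)$. Either way (15) holds.

*Case 2: $p^*$ is a vertex.* Say $q=1-p_1\to0$. Put $\mu=-\ln(q+1/n)$, so that $\mu\to\infty$.

We first bound $\rho$ from below. Let $s_n(x)=\sum_{v=1}^{n-1}(1-x)^v/v$. The derivative of $xs_n(x)$ lies between $s_n(x)-1$ and $s_n(x)$. Keeping the terms with $v\le e^\mu$, and using $(1-q)^v\ge1-vq$, gives $s_n(p_k)\ge s_n(q)\ge\mu-1$ for $k\ge2$. Eventually $s_n(p_1)\le1$.

Vary $q$ with the ratios $p_k/q$, $k\ge2$, held fixed. By (1), $dE\hat H_z/dq\ge\mu-3$. The Cramér–Rao inequality gives

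$$\rho\ge q(1-q)(\mu-3)^2 .$$

Next, $H\le q[\mu+C+\ln(1+1/(nq))]$, and Part 3 of Lemma 1 gives $B\le C\min\{1,\sqrt{nq}\}$. Thus $HB\le Cq\mu$. Also $H^2\le Cq$, and so

$$q+H^2+HB=o(\rho).\tag{21}$$

Choose $0<\delta\le1/4$ so that $\Psi=0$ wherever the first coordinate is at least $1-\delta$. On the event $\hat p_1\ge1-\delta$ we have $\Psi(\hat p)=0$ and $f=f_0$. The complementary event has probability at most $2^nq^{\delta n}$, which is eventually below $2^{-n}q$. Replacing $f$ by $f_0$ and $\Psi$ by $0$ therefore changes $n^2G$ by $o(f_0\rho)$.

With $h=1$, (17) and (18) give $E[\hat KN]\ge-KB-2nq^n\ln K$. After the replacement, (16) and (21) yield

$$n^2G\ge f_0[2b\rho-CHB-Cq]-Cf_0^2(H^2+\rho/n)-o(f_0\rho)=(2b-o(1))f_0\rho .$$

Since $\mathcal D\Psi(p)=0$ near a vertex, this is (15). □

*Proof of Theorem 2.* Take $\Psi=0$ and any $0<b<4/\ln K$ in Lemma 5. Then

$$\sup_{p\in\mathcal P_K}\frac{R(T_n,p)}{R(\hat H_z,p)}\le1-\frac{2b-o(1)}{n\ln n}.$$

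Letting $b\uparrow4/\ln K$ gives one half of the theorem.

Conversely, let $c>0$, and suppose that for infinitely many $n$ some $T_n$ has ratio at most $1-c/(n\ln n)$ throughout $\mathcal P_K$. For these $n$ we have $n^2\ln n\,G\ge c\rho$, and $\rho\to\sigma^2$ by Lemma 1. Apply Lemma 3 with $w=1$ along this subsequence. Fatou's lemma, followed by $\epsilon\downarrow0$, gives

$$c\int\!\!\int_0^\infty\sigma^2(p(r\omega))\,\frac{dr}r\,d\omega\le8\int d\omega .$$

Now $r\,\partial_rH(p(r\omega))=-\sigma^2(p(r\omega))$. Almost every ray runs from the uniform distribution to a vertex, so the inner integral equals $\ln K$ almost everywhere. Hence $c\le8/\ln K$. □

**Remark 1.** *For $\Psi=0$, the estimator (14) is $\hat H_z$ multiplied by a factor slightly below one, and it does not depend on the labels of the letters. The factor $f$ pays for this shrinkage near distributions that are uniform on a subset of the alphabet. The term $\hat K/M$ pays for it where some $np_k$ is of order one, since there the negative bias of $\hat H_z$ is of order $1/n$.*

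*Proof of Theorem 3.* Regard $g$ as a function on $\mathbb L\setminus\{0\}$. If statement 1 holds, Lemma 3 and Fatou's lemma give

$$\int\left[\int_\epsilon^{1/\epsilon}g(r\omega)\frac{dr}r\right]w^2(\omega)\,d\omega\le8\int w^2\,d\omega$$

for every $0<\epsilon<1$ and every smooth $w$. The bracket is continuous in $\omega$, so it is at most $8$ everywhere. Letting $\epsilon\downarrow0$ gives statement 2.

Assume statement 2, and let $\mathcal C_i=\{1/i\le r\le i\}$. We construct a smooth $g_i\ge0$, with compact support in $\mathbb L\setminus\{0\}$, such that $g_i\ge g-1/i$ on $\mathcal C_i$ and $\int_0^\infty g_i(r\omega)\,dr/r$ has one value, less than $8$, on all rays.

Multiply $g$ by $1-\delta$, with $\delta$ small, and by a cutoff equal to one on $\mathcal C_i$. Mollify the result finely enough that its ray integrals $m(\omega)$ are at most $8-4\delta$. Then add $[8-4\delta-m(\omega)]\kappa(r)$, where $\kappa\ge0$ is smooth, has compact support in $(0,\infty)$, and satisfies $\int\kappa(r)\,dr/r=1$. This gives $g_i$.

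Define

$$\Psi_i(p(\eta))=\frac12\int_1^\infty g_i(\beta\eta)\,\frac{d\beta}\beta .$$

This function is constant near the uniform distribution and zero near the boundary, so it is smooth on $\bar{\mathcal P}_K$. It satisfies $\max\Psi_i<4$ and $\mathcal D\Psi_i=g_i/2$.

Lemma 5, with $b$ small enough, gives estimators $T_{n,i}$ and integers $n_1<n_2<\cdots$ such that, for $n\ge n_i$,

$$G(T_{n,i},\cdot)\ge0\ \text{ on }\mathcal P_K,\qquad n^2\ln n\;G(T_{n,i},\cdot)\ge g-2/i\ \text{ on }\mathcal C_i .$$

Take $T_n=T_{n,i}$ for $n_i\le n<n_{i+1}$, and $T_n=\hat H_z$ for $n<n_1$. These estimators satisfy statement 1. □

**Remark 2.** *By Lemma 3 and Fatou's lemma, any sequence of estimators that is nowhere worse than $\hat H_z$ on $\mathcal P_K$ has $\liminf_nn^2\ln n\,G(T_n,p)<\infty$ for almost every $p$. In particular, no such sequence lowers the coefficient of $n^{-2}$ in the risk on a set of positive measure. Like Theorems 2 and 3, this concerns fixed $K$; a bound on the alphabet size that grows with $n$ is not covered.*

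## References

[1] Blyth, C.R. (1951). *On minimax statistical decision procedures and their admissibility*, Annals of Mathematical Statistics, 22, pp. 22-42.

[2] Brown, L.D. (1971). *Admissible estimators, recurrent diffusions, and insoluble boundary value problems*, Annals of Mathematical Statistics, 42, pp. 855-903.

[3] Chen, C., Grabchak, M., Stewart, A., Zhang, J. and Zhang, Z. (2018). *Normal laws for two entropy estimators on infinite alphabets*, Entropy, 20, article 371.

[4] Ghosh, J.K. and Sinha, B.K. (1981). *A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem*, Annals of Statistics, 9, pp. 1334-1338.

[5] Grassberger, P. (2003). *Entropy estimates from insufficient samplings*, arXiv:physics/0307138.

[6] Hodges, J.L. and Lehmann, E.L. (1951). *Some applications of the Cramér–Rao inequality*, Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability, pp. 13-22.

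[7] Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). *Minimax estimation of functionals of discrete distributions*, IEEE Transactions on Information Theory, 61, pp. 2835-2885.

[8] Levit, B.Ya. (1980). *On asymptotic minimax estimates of the second order*, Theory of Probability and Its Applications, 25, pp. 552-568.

[9] Meeden, G., Ghosh, M. and Vardeman, S. (1985). *Some admissible nonparametric and related finite population sampling estimators*, Annals of Statistics, 13, pp. 811-817.

[10] Mesner, O.C. (2025). *The harmonic entropy estimator: minimax optimality and semiparametric efficiency for infinite alphabets*, arXiv:2505.20153.

[11] Schürmann, T. (2015). *A note on entropy estimation*, arXiv:1503.05911.

[12] Wolpert, D.H. and Wolf, D.R. (1995). *Estimating functions of probability distributions from a finite set of samples*, Physical Review E, 52, pp. 6841-6854.

[13] Wu, Y. and Yang, P. (2016). *Minimax rates of entropy estimation on large alphabets via best polynomial approximation*, IEEE Transactions on Information Theory, 62, pp. 3702-3720.

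[14] Zhang, Z. (2012). *Entropy estimation in Turing's perspective*, Neural Computation, 24, pp. 1368-1389.

[15] Zhang, Z. (2013). *Asymptotic normality of an entropy estimator with exponentially decaying bias*, IEEE Transactions on Information Theory, 59, pp. 504-508.
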